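# Entropy of a relativistic gas and the shape of its container

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a relativistic generalized billiard the wall stays in place, but reflects particles as if it had a normal velocity $V(t)$. For a ball and a nonresonant periodic $V$, Pustyl'nikov and Deryabin proved that the Gibbs entropy of fast particles started near the centre grows if the mean value $I$ of $\log\frac{1+V}{1-V}$ is positive. The number $I$ does not involve the container. We ask whether it determines the direction of entropy change in other containers, and show that it does not.

Our containers are smooth and convex, with positive curvature. Suppose that the container is planar, or is a body of revolution in $\mathbb R^3$, and is not a ball. Then, for any prescribed $I$, some periodic $V$ with zero mean accelerates an open set of particles exponentially and makes their entropy grow linearly. If the container is not an ellipsoid, another such $V$ accelerates an open set exponentially while its entropy *decreases* linearly. We also consider ellipsoids of any dimension whose shortest diameter $2b$ is incommensurable with the period. The condition $I>0$ guarantees acceleration along diameters for a set of positive measure if and only if every semi-axis equals $b$ or $\sqrt2\,b$.

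## 1. Introduction

Billiards model an ideal gas whose particles keep their energy. To allow an exchange of energy with the wall, Pustyl'nikov [1], [2] introduced generalized billiards. The boundary is fixed, but a particle that reaches it at time $t$ is reflected as by a heavy plane with normal velocity $V(t)$. In the relativistic version, growth of the energy and of the Gibbs entropy is known in arbitrary containers when $V\ge \mathrm{const}>0$, see [2–4]. For periodic $V$ that changes sign, it is known for a parallelepiped [1], [3] and for a ball [5].

The theorem for the ball [5, Theorem 6.2] rests on the condition

$$I=\frac1T\int_0^T\log\frac{1+V(t)}{1-V(t)}\,dt>0, \tag{1}$$

where $T$ is the period. In [5] this inequality is interpreted as saying that the wall is hotter than the gas, and as selecting the direction of time in which the entropy increases. It is a condition on the wall alone. In this paper we ask whether it keeps this meaning when the shape of the container is changed. Throughout, $V$ is the same at all points of the boundary.

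First we consider fast particles near a diameter whose length is incommensurable with $T$. Their transversal oscillations are governed by a quasi-periodic recurrence, whose Lyapunov exponent decides stability whenever it is nonzero. An exact formula for the average of this exponent over shapes shows that every nonzero $V$ with zero mean destabilizes the minor axes of a set of ellipses of positive measure. We then find all ellipsoids in which (1) suffices for acceleration along diameters (Theorem 4.1). In $\mathbb R^3$ these are the ball and the two spheroids with axis ratio $\sqrt2$.

Then we consider plane containers and bodies of revolution, and prove the main result, Theorem 6.1. It concerns *beams*: open sets of particles that avoid grazing collisions and have a common exponential rate $\beta>0$ of energy growth and a common rate $h$ of entropy change. Together with Proposition 2.2, it gives three cases.

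- In a ball with diameter $l$ incommensurable with $T$, every beam has $h=\beta=I/l$.
- In any other ellipsoid $h=\beta$ still holds, but beams occur for every value of $I$.
- In any other container, and for every value of $I$, beams of both signs of $h$ occur. In the plane the possible ratios $h/\beta$ form a dense subset of $(-\infty,2]$.

In the last two cases the action, including its period, is constructed for the given container.

We use the characterization of conics by Arnold and Tabachnikov [6]. The averaging formula is an instance of the formula of Herman [7] and Avila–Bochi [8]. For constant $V>0$, the limit of infinite energy is a billiard with a contracting reflection law, of the kind studied in [9]. Closed trajectories that multiply the momentum at each circuit appear in pseudo-Euclidean billiards in [10].

## 2. Relativistic generalized billiards and beams

A *container* is a bounded convex domain $\Pi\subset\mathbb R^d$, $d\ge2$, whose boundary $\Gamma$ is $C^\infty$ and has positive principal curvatures. Discs and ellipses count as balls and ellipsoids. An *action* is a $T$-periodic $C^\infty$ function $V$ with $|V|<1$. It is a *pulsation* if its mean value is zero. Put

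$$A=\frac{1+V}{1-V},\qquad a=\log A .$$

The mass and the speed of light equal 1. A particle with momentum $p$ has energy $E=\sqrt{1+|p|^2}$ and velocity $v=p/E$. The signs $-$ and $+$ mark values before and after a collision. Let $p_\tau$ be the tangential momentum. Let $p_\nu$ be the normal momentum, measured outwards before the collision and inwards after it. In terms of the rapidity $\eta=\operatorname{artanh}(p_\nu/E)$, the reflection law [5, formula (10)] reads

$$p_\tau^+=p_\tau^-,\qquad \eta^+=\eta^-+a(t). \tag{2}$$

A trajectory is continued as long as $\eta^+>0$.

Let a probability density $\psi_t(x,p)$ be transported by the motion. Its Gibbs entropy is $H(t)=-\int\psi_t\log\psi_t\,dx\,dp$. We assume that $H(0)$ is finite.

**Proposition 2.1.** *The Jacobian of the shift from time $0$ to time $t$ is $J_t=\prod p_\nu^+/p_\nu^-$, the product being taken over the collisions in this interval. If the trajectories starting in the support of $\psi_0$ are defined up to time $t$, then*

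$$H(t)-H(0)=\int\psi_0\log J_t\,dx\,dp. \tag{3}$$

**Proof.** Label a trajectory by the time $t$ and the point $\gamma\in\Gamma$ of a collision. On either side of the collision,

$$dx\,dp=\frac{p_\nu}{E}\,dt\,d\gamma\,dp_\tau\,dp_\nu=p_\nu\,dt\,d\gamma\,dp_\tau\,d\eta .$$

The law (2) preserves $dt\,d\gamma\,dp_\tau\,d\eta$, which gives $J_t$. The shift is injective and divides the density by $J_t$, which gives (3). ∎

**Definition.** Let $x_0\in\Pi$, $|v_0|=1$ and $\delta>0$. The set of initial data

$$U=\{(x,v):\ |x-x_0|<\delta,\ |v-v_0|<\delta,\ |v|<1\}$$

at $t=0$ is a *beam* if its trajectories are defined for all $t\ge0$, the values $\eta^\pm$ at all their collisions are bounded away from zero, and

$$\frac1t\log\frac{E(t)}{E(0)}\to\beta>0,\qquad \frac1t\log J_t\to h$$

uniformly on $U$, where $\beta$ and $h$ are constants.

By (3), every density supported in a beam satisfies $H(t)=ht+o(t)$. The two reference measures used in [5] differ from $dx\,dp$ by factors that are bounded above and below along a beam, so they give the same asymptotics.

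**Proposition 2.2.** *Every beam satisfies $h\le d\beta$. In an ellipsoid, $h=\beta$. In a ball of diameter $l$ with $l/T$ irrational, $h=\beta=I/l$, so there are no beams if $I\le0$.*

**Proof.** Take a compact subset of $U$ of positive volume. Its image at time $t$ has volume $e^{ht+o(t)}$ and lies in $\Pi\times\{|p|\le e^{\beta t+o(t)}\}$. Hence $h\le d\beta$.

Let $\Gamma=\{\langle Bx,x\rangle=1\}$. For $x,y\in\Gamma$ we have $\langle Bx+By,y-x\rangle=0$, so $|B\gamma|\,p_\nu$ has the same value at both ends of a chord (Joachimsthal's identity). Thus the product $J_t$ telescopes, and $J_t/E(t)$ is bounded above and below along each trajectory of the beam.

In a ball $|p_\tau|$ is the same at all collisions. Since $E\to\infty$, the collision times satisfy $t_{n+1}-t_n\to l$, and $\log(E_n^+/E_n^-)-a(t_n)\to0$. Such a sequence $t_n$ is equidistributed modulo $T$, so $\beta=I/l$. ∎

We describe the state just before a collision by $(t\bmod T,\gamma,w,q)$, where $w=p_\tau/E$ and $q=1/E$. With $v_\nu=\sqrt{1-|w|^2-q^2}$, the law (2) gives

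$$\frac{E^+}{E^-}=\cosh a+v_\nu\sinh a,\qquad \frac{p_\nu^+}{p_\nu^-}=\cosh a+\frac{\sinh a}{v_\nu}. \tag{4}$$

The reflection divides $(w,q)$ by $E^+/E^-$. Hence, away from grazing, the map $F$ from one collision to the next extends across $q=0$ as a smooth local diffeomorphism. The set $q=0$ is invariant and describes motion with the speed of light.

A compact invariant submanifold $\mathcal C$, possibly a finite set, is *normally attracting* if some iterate of $DF$ strictly contracts its normal bundle.

**Lemma 2.3.** *Let $\mathcal C\subset\{q=0\}$ be normally attracting. Suppose that the Birkhoff averages of the flight time and of the logarithms of the two ratios (4) converge uniformly on $\mathcal C$ to constants $\bar l$, $\beta\bar l>0$ and $h\bar l$. If a trajectory of $\mathcal C$ is in the state $(x_0,v_0)$ at $t=0$, with $x_0\in\Pi$, then for small $\delta$ the set $U$ is a beam with rates $\beta$ and $h$.*

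**Proof.** The iterates of a small neighbourhood of $\mathcal C$ stay near $\mathcal C$ and approach it uniformly. Split a Birkhoff sum into blocks of a fixed large length. By continuity, the average over each late block is close to an average over a block in $\mathcal C$. So the three averages have the same uniform limits in the neighbourhood. For small $\delta$, the first collisions of the particles of $U$ lie in this neighbourhood. ∎

## 3. Motion near a diameter

In this section and the next, we rescale space and time so that $T=1$. A *diameter* $D$ is a chord normal to $\Gamma$ at both its ends $\gamma_0,\gamma_1$. Let $l$ be its length. The states with $\gamma\in\{\gamma_0,\gamma_1\}$, $w=0$, $q=0$ form an invariant pair of circles $\mathcal C_D$. On it $t$ advances by $l$, and both ratios (4) equal $A(t)$.

Let us linearize $F$ along $\mathcal C_D$. The flight time equals $l$ up to terms of second order. So the variation of $t$ is preserved, and $q$ is divided by $A$.

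Let $x_n$ be the displacement of the $n$-th collision point orthogonal to $D$. Let $K_0,K_1$ be the shape operators at the ends, and put $G_n=1-lK_n$, with the index read modulo 2. These are the $g$-parameters of resonator optics [11]. The transversal component of the inner normal is $-K_nx_n$, so to first order

$$l\,w_n^+=x_{n+1}-G_nx_n,\qquad l\,w_n^-=G_nx_n-x_{n-1}.$$

Write $V_n=V(t+nl)$ and $A_n=A(t+nl)$. The relation $w_n^+=w_n^-/A_n$ becomes

$$(1+V_n)\,x_{n+1}+(1-V_n)\,x_{n-1}=2G_nx_n. \tag{5}$$

Consider (5) with a scalar $g\in\mathbb C$ in place of $G_n$. With $y_n=x_{n-1}-gx_n$, it reads

$$x_{n+1}=gx_n-y_n/A_n,\qquad y_{n+1}=(1-g^2)x_n+g\,y_n/A_n. \tag{6}$$

For the rest of this section $l$ is irrational. Let $\chi(g)$ be the top Lyapunov exponent of (6). One step has determinant $1/A_n$, so $\chi(g)\ge-I/2$. The substitution $x_n\to(-1)^nx_n$ changes $g$ to $-g$, so $\chi$ is even.

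We use Furman's theorem [12]: for a continuous matrix cocycle $S^{(n)}$ over a uniquely ergodic homeomorphism of a compact metric space, the top exponent equals $\lim\frac1n\log\max\|S^{(n)}\|$.

**Theorem 3.1.** *Let $l$ be irrational, and let $\chi_D$ be the maximum of $\chi(g)$ over all $g$ such that $g^2$ is an eigenvalue of $G_0G_1$. If $\chi_D<0$, then $I>0$, the set $\mathcal C_D$ is normally attracting, and there is a beam along $D$ with $h=\beta=I/l$. If $\chi_D>0$, then $\mathcal C_D$ is Lyapunov unstable.*

**Proof.** Run two solutions of (5) simultaneously, one starting at each end of $D$. At each step, list first the one that is at $\gamma_0$. The pair satisfies (5) with the constant matrix
$$\begin{pmatrix}0&G_1\\G_0&0\end{pmatrix}$$
in place of $G_n$. Its eigenvalues are the numbers $g$ of the theorem.

Bring this matrix to triangular form. The cocycle becomes block triangular, with diagonal blocks conjugate to (6). An entry of an $n$-step product is a sum of polynomially many terms, each made of boundedly many stretches of diagonal blocks. So the uniform growth rate of (5) is $\chi_D$.

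If $\chi_D<0$, then $I\ge-2\chi_D>0$, so $q$ is also contracted. Lemma 2.3 applies.

If $\chi_D>0$, the unique invariant probability measure on $\mathcal C_D$ has a positive exponent. By the unstable manifold theorem [13], almost every point of $\mathcal C_D$ lies on a disc of positive dimension whose backward iterates shrink exponentially. This disc is not contained in $\mathcal C_D$, where $F$ is an isometry. Thus some point outside $\mathcal C_D$ has a backward orbit tending to $\mathcal C_D$. By continuity and the symmetry $q\to-q$, the instability also holds within $q>0$. ∎

The classical billiard has transversal oscillations when $g=\cos\phi$ with $0<\phi<\pi$. For the minor axis of an ellipse with semi-axes $b<b'$ we have $g=1-2b^2/b'^2$, that is, $\sin(\phi/2)=b/b'$. In the variable $\zeta_n=x_n\sin\phi+iy_n$, system (6) becomes

$$\zeta_{n+1}=e^{i\phi}\,\frac{\zeta_n+V_n\bar\zeta_n}{1+V_n}. \tag{7}$$

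Up to normalization, this is the Szegő recurrence for orthogonal polynomials on the unit circle [14], with Verblunsky coefficients $-V_n$ and spectral parameter $e^{2i\phi}$.

**Theorem 3.2.** *For every action and every irrational $l$,*

$$\frac1\pi\int_0^\pi\chi(\cos\phi)\,d\phi=-\int_0^1\log(1+V(t))\,dt. \tag{8}$$

*In particular, for every pulsation $V\not\equiv0$, the minor axis of an ellipse with $2b=l$ is unstable for a set of values $b'$ of positive measure, whatever the value of $I$.*

**Proof.** We follow the method of [7], [8]. Put $z=e^{2i\phi}$, $\Phi_0=0$, $\Psi_0=1$, and

$$\Phi_{n+1}=z(\Phi_n+V_n\Psi_n),\qquad \Psi_{n+1}=V_n\Phi_n+\Psi_n .$$

Writing (7) as a matrix acting on $(\zeta,\bar\zeta)$, we see that the real-linear map $\zeta_0\mapsto\zeta_n$ has norm $(|\Phi_n|+|\Psi_n|)/\prod_{k<n}(1+V_k)$.

By induction, $|\Phi_n|<|\Psi_n|$ for $|z|\le1$, and $\Psi_n=1$ at $z=0$. So $\log|\Psi_n|$ is harmonic in the closed disc and has mean zero on the circle. Thus the mean over $\phi$ of the logarithm of the norm differs from $-\sum_{k<n}\log(1+V_k)$ by at most $\log2$. Integrate in $t$, divide by $n$ and use bounded convergence to get (8).

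For a nonzero pulsation, the right side of (8) is positive by Jensen's inequality. It remains to apply Theorem 3.1. ∎

## 4. Gibbs entropy for generalized billiards in ellipsoids

We say that a particle is *accelerated along a diameter* if its $F$-orbit tends to $\mathcal C_D$ for some $D$.

**Theorem 4.1.** *Let $\Pi\subset\mathbb R^d$ be an ellipsoid with semi-axes $b=b_1\le\dots\le b_d$. Let $T=1$, and let $l=2b$ be irrational.*

*(a) Suppose that every $b_j$ equals $b$ or $\sqrt2\,b$. Then for every action with $I>0$ there is a beam near each shortest diameter, with $h=\beta=I/l$. Each of its particles is accelerated along a diameter.*

*(b) In all other cases there is a pulsation*

$$V(t)=\epsilon\,(\cos2\pi kt+Q\cos4\pi kt),\qquad k\in\mathbb N,\quad \epsilon,Q>0, \tag{9}$$

*with $I>0$, for which the particles accelerated along diameters form a set of measure zero.*

**Remarks.** 1. For the ball, the entropy growth in (a) is the result of [5]. The pulsations (9) are the examples of hot walls given there.

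2. Part (b) does not exclude acceleration by other mechanisms.

We need the following form of the standard cone argument.

**Lemma 4.2.** *Near one circle of $\mathcal C_D$, make a linear change of the variables $(x,w,q)$ that depends smoothly and periodically on $t\in\mathbb R$. Split the coordinates into two groups $X,Y$, with $\dim X\ge1$ and $t$ among the $Y$, and use the norm $\max(|X|,|Y|)$. Suppose that there are an even $N$ and $\mu>0$ such that, at every point of the circle, $DF^N$ is within $\mu/10$ of a block diagonal matrix $\operatorname{diag}(D_X,D_Y)$ with*

$$|D_XX|\ge(1+\mu)|X|,\qquad |D_YY|\le(1+\mu/10)|Y| .$$

*Then the orbits that stay forever in a small neighbourhood of $\mathcal C_D$ form a set of measure zero.*

**Proof.** Take two points of a thin tube around the circle with $|\Delta Y|\le|\Delta X|$. They are close to each other, so along the segment joining them $DF^N$ is within $\mu/5$ of one block diagonal matrix. Their images satisfy

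$$|\Delta X'|\ge(1+4\mu/5)|\Delta X|,\qquad |\Delta Y'|\le(1+3\mu/10)|\Delta X| .$$

The argument can be repeated, so two distinct such points cannot both stay in the tube. Hence each plane $Y=\mathrm{const}$ contains at most one point that stays, and Fubini's theorem applies. ∎

**Proof of Theorem 4.1.** The diameters of an ellipsoid are its principal axes. Along one of length $2b_i$, equation (5) splits into scalar blocks (6) with $g_j=1-2b_i^2/b_j^2$, $j\ne i$.

(a) Let $\mathcal C$ be the union of the sets $\mathcal C_D$ over all shortest diameters. It is a compact manifold, and each $g_j$ equals $-1$ or $0$.

If $g_j=-1$, the $x$-direction is tangent to $\mathcal C$, and the normal coordinate satisfies $y_{n+1}=-y_n/A_n$. If $g_j=0$, then $x_{n+1}=-x_{n-1}/A_n$. The rotations by $l$ and $2l$ are uniquely ergodic. So these blocks and the variable $q$ have uniform exponents $-I$, $-I/2$ and $-I$ respectively, and Lemma 2.3 applies.

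The distance to $\mathcal C$ decays exponentially, and $F^2$ does not change $\gamma$ on $\mathcal C$. So the even collision points converge, and each orbit tends to a single $\mathcal C_D$.

(b) For the pulsation (9), expansion of the logarithm gives $I=Q\epsilon^3/2+O(\epsilon^5)$, independently of $k$. So $I>0$ for fixed $Q$ and small $\epsilon$.

It suffices to verify the hypothesis of Lemma 4.2 for every diameter. Indeed, by compactness there are then finitely many of its neighbourhoods such that each $\mathcal C_D$ lies in one of them, and preimages of null sets under $F$ are null. Up to isometries of $\Pi$, there are finitely many diameters to consider.

A diameter longer than $2b$ has a block with $g<-1$. For $V=0$, the matrix $DF^2$ is constant and has spectral radius greater than 1. Let $X$ correspond to its eigenvalues of largest modulus. The hypothesis then holds for large $N$. It persists for small $\epsilon$, uniformly in $k$, because $DF$ on $\mathcal C_D$ involves only the values of $V$.

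Now let $D$ be a shortest diameter. After the substitution $x_n\to(-1)^nx_n$ in some blocks, we have $g_j=\cos\phi_j$ with $0\le\phi_j\le\pi/2$. By assumption one of these angles, say $\phi$, lies strictly between $0$ and $\pi/2$.

Write $V(t)=\epsilon W(s)$ with $s=kt$. At each collision the phase $s$ advances by $\omega=kl$. For the moment, treat $\omega$ as a free parameter and put $\omega=\phi/\pi$. Define

$$c(\alpha)=\frac1N\sum_{n=0}^{N-1}W(s+n\omega)e^{-2in\alpha}.$$

Summing geometric progressions, we obtain, uniformly in $s$,

$$c(\phi)=\tfrac12e^{2\pi is}+O(Q+1/N),\qquad c(\alpha)=O(Q+1/N)$$

for $\alpha=0$ and for $\alpha=\phi_j\ne\phi$. For $\phi_j\ne0$, iteration of (7) gives

$$e^{-iN\phi_j}\zeta_N=\zeta_0+\epsilon N\bigl(c(\phi_j)\bar\zeta_0-c(0)\zeta_0\bigr)+O_N(\epsilon^2)|\zeta_0| .$$

Also $\prod_{n<N}A_n^{-1}=1-2\epsilon Nc(0)+O_N(\epsilon^2)$.

Put $\mu=\epsilon N/2$. Up to an error $\mu\,O(Q+1/N)+O_N(\epsilon^2)$, the map $DF^N$ acts as follows.

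- In a block with $\phi_j=\phi$, use $\xi=e^{-i\pi s}\zeta$. Then $\xi\mapsto\xi+\mu\bar\xi$, so $\operatorname{Re}\xi$ is multiplied by $1+\mu$ and $\operatorname{Im}\xi$ by $1-\mu$.
- In a block with $\phi_j\ne0,\phi$, it rotates $\zeta$.
- In a block with $\phi_j=0$, it is the identity in the coordinates $(\epsilon^2x,y)$, by (6).
- It is the identity on $q$ and $t$.

Let $X$ consist of the coordinates $\operatorname{Re}\xi$. Choose $Q$ small and $N$ large and even, and then $\epsilon$ small, so that $\mu<1$ and the error is less than $\mu/20$. The matrices depend continuously on $\omega$ modulo 1, uniformly in $s$. Since $l$ is irrational, we can choose $k$ with $kl$ so close to $\phi/\pi$ modulo 1 that the error stays below $\mu/10$. ∎

## 5. Periodic trajectories in a plane container

Let $d=2$ and let the period be arbitrary. Orient $\Gamma$, and denote its arc length by $s$ and its curvature by $\kappa$.

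An oriented chord is *oblique* if it is normal to $\Gamma$ at neither end. Its *type* is the pair of signs of its tangential components at the initial and final points. A closed oriented inscribed polygon $\mathcal P$, possibly self-intersecting, is *admissible* if its sides are oblique and the final sign of each side equals the initial sign of the next.

Let $\theta_n^\mp\in(0,\pi/2)$ be the angles that the incoming and outgoing sides make with the normal at the $n$-th vertex, and put $\eta_n^\pm=\operatorname{artanh}\cos\theta_n^\pm$. Let $T$ be the perimeter. A point that starts in the middle of a side and moves with unit speed passes the vertices at times $t_n$, which are distinct modulo $T$. If a $T$-periodic action satisfies

$$a(t_n)=\eta_n^+-\eta_n^-, \tag{10}$$

then $\mathcal P$ is a periodic orbit of $F$ in $\{q=0\}$. Put

$$Z(\mathcal P)=(Z_1,Z_2)=\Bigl(\sum_n\log\frac{\sin\theta_n^-}{\sin\theta_n^+},\ \sum_n\log\frac{\cos\theta_n^+}{\cos\theta_n^-}\Bigr).$$

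On $\{q=0\}$ we have $|w|=\sin\theta$, and hence $E^+/E^-=\sin\theta^-/\sin\theta^+$. So the rates along this orbit are

$$\beta=Z_1/T,\qquad h=(Z_1+Z_2)/T. \tag{11}$$

We call a vertex *regular* if two conditions hold:

- (R1) $\theta^+\ne\theta^-$.
- (R2) The derivative of $\eta^+-\eta^-$ is nonzero when the vertex slides along $\Gamma$ with unit speed and its neighbours move so as to keep the lengths of the two sides fixed.

**Lemma 5.1.** *Let $\mathcal P$ be admissible, with two nonadjacent regular vertices and with $Z_1>\max(0,Z_2)$. Then there are numbers $u_n$ such that, for every $T$-periodic action satisfying (10) and $a'(t_n)=u_n$, all multipliers of the orbit $\mathcal P$ lie inside the unit circle.*

**Proof.** The multiplier transversal to $\{q=0\}$ is $e^{-Z_1}<1$. On $\{q=0\}$ use the coordinates $(t,s,\eta)$. Let $e$ be the column $(0,0,1)^{\mathsf T}$ and $f$ the row $(1,0,0)$. By (2), the derivative of the $n$-th reflection is $1+u_nef$, and its inverse is $1-u_nef$.

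Let $F_n$ be the derivative of the flight from vertex $n$ to vertex $n+1$. If there are $m$ vertices, the monodromy matrix is

$$M=F_{m-1}(1+u_{m-1}ef)\cdots F_0(1+u_0ef).$$

A flight preserves the measure $dt\,ds\,|d\sin\theta|=\sin\theta\cos\theta\,dt\,ds\,d\eta$. Therefore $|\det M|=e^{Z_2-Z_1}<1$. It suffices to achieve

$$\operatorname{tr}M=\operatorname{tr}M^{-1}=0, \tag{12}$$

because then the eigenvalues of $M$ are the cube roots of $\det M$.

Turning an oblique chord about one end changes its length to first order. Hence

$$fF_ne\ne0,\qquad fF_n^{-1}e\ne0. \tag{13}$$

For a vertex $j$, put

$$B_j(u)=F_j(1+uef)F_{j-1},\qquad P_j(u)=fB_j(u)e,\qquad \tilde P_j(u)=fB_j(u)^{-1}e .$$

By (13), $P_j$ and $\tilde P_j$ are polynomials of degree exactly one. We claim that their roots differ if $j$ is regular. Suppose that $u$ is a common root, and write $B=B_j(u)$.

Assume first that $Be$ is parallel to $e$. Then the variation $e$ fixes the times and positions of the collisions $j\pm1$, and moves vertex $j$. So the sum of the two side lengths is stationary. This means $\sin\theta_j^-=\sin\theta_j^+$, contrary to (R1).

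Otherwise $e$ and $B^{-1}e$ span $\ker f$, and $fB$ vanishes on both. Take a nonzero variation in $\ker f\cap\ker(fF_{j-1})$. It fixes the times of all three collisions. So it fixes both side lengths, and also $\eta_j^+-\eta_j^-$, whose variation is $u\,\delta t_j$. By (R2) it fixes vertex $j$. Since the incoming side is oblique, it fixes vertex $j-1$ as well. Thus the variation is zero. This contradiction proves the claim.

Now let $j,k$ be the two regular vertices, and put $u_n=1/\lambda$ for all $n\ne j,k$. Then $\lambda^{m-2}\operatorname{tr}M$ and $\lambda^{m-2}\operatorname{tr}M^{-1}$ are polynomials in $\lambda,u_j,u_k$. At $\lambda=0$, each reflection with $n\ne j,k$ is replaced by the rank one matrix $\pm ef$. Since $j$ and $k$ are not adjacent, the two polynomials become

$$c\,P_j(u_j)P_k(u_k)\qquad\text{and}\qquad \tilde c\,\tilde P_j(u_j)\tilde P_k(u_k),$$

where $c,\tilde c\ne0$ by (13).

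Both vanish at the point where $P_j(u_j)=\tilde P_k(u_k)=0$. Their Jacobian matrix with respect to $(u_j,u_k)$ is diagonal there, and it is nondegenerate by the claim. The implicit function theorem gives a real solution of (12) for small $\lambda\ne0$. ∎

Let $\mathcal K$ be the closure of the set of positive multiples of the vectors $Z(\mathcal P)$, over all admissible polygons with two nonadjacent regular vertices.

**Lemma 5.2.** *If $\Gamma$ is not a circle, then $(1,0)\in\mathcal K$. If $\Gamma$ is not an ellipse, then $\mathcal K=\mathbb R^2$.*

**Proof.** For an oblique chord from $x$ to $y$, making angles $\theta_x,\theta_y$ with the normals, put

$$Z(x,y)=\Bigl(\log\frac{\sin\theta_y}{\sin\theta_x},\ \log\frac{\kappa(x)^{-1/3}\cos\theta_x}{\kappa(y)^{-1/3}\cos\theta_y}\Bigr).$$

Then $Z(y,x)=-Z(x,y)$, and $Z(\mathcal P)$ is the sum of these vectors over the sides of $\mathcal P$.

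Suppose that $y$ follows $x$ at a small arc distance $\sigma$. With $\kappa$ and $\kappa'$ taken at $x$,

$$|y-x|\cos\theta_x=\frac{\kappa\sigma^2}2+\frac{\kappa'\sigma^3}6+O(\sigma^4),\qquad |y-x|\cos\theta_y=\frac{\kappa\sigma^2}2+\frac{\kappa'\sigma^3}3+O(\sigma^4).$$

Hence $Z(x,y)=O(\sigma^2)$.

At a vertex with short sides of lengths $\delta$ and $2\delta$, running in the same direction, we have $\eta^+-\eta^-=\kappa(s)\delta/2+O(\delta^2)$. This expansion may be differentiated in $s$. Since $\Gamma$ is not a circle, there are points with $\kappa'\ne0$, and at such a point the vertex is regular for small $\delta$.

Take a cyclically ordered finite list of oblique chords, in which the final sign of each chord equals the initial sign of the next. Join the end of each chord to the start of the next by a chain of chords of length $O(\delta)$, running along $\Gamma$ in the direction given by that sign. Let one chain make extra turns, so as to include two nonadjacent regular vertices. We obtain an admissible polygon, and the chains contribute $O(\delta)$ to $Z$. Consequently:

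$$\text{the sum of } Z(x,y) \text{ over any such list belongs to } \mathcal K. \tag{14}$$

Parametrize $\Gamma$ by the direction $\varphi$ of its unit tangent $\tau(\varphi)$. Thus $\gamma'=R\tau$ with $R=1/\kappa$, and $\nu=\tau'$ is the inner normal. The width and its derivative are

$$L(\varphi)=\langle\gamma(\varphi+\pi)-\gamma(\varphi),\nu(\varphi)\rangle,\qquad L'(\varphi)=-\langle\gamma(\varphi+\pi)-\gamma(\varphi),\tau(\varphi)\rangle .$$

*Case 1: the width is not constant.* Then $L'$ takes both signs, so the chords from $\gamma(\varphi)$ to $\gamma(\varphi+\pi)$ include both mixed types $(+,-)$ and $(-,+)$. Reversing a chord of mixed type preserves its type.

Given any finite list of oblique chords, take each of them twice. Add pairs of mutually reverse chords of mixed type, until the two mixed types occur equally often and at least once. The new list can be ordered as required in (14), and the added pairs contribute zero. Since $Z$ is antisymmetric, $\mathcal K$ contains the linear span of all the vectors $Z(x,y)$.

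If $L'(\varphi)\ne0$, the chord normal at $\gamma(\varphi)$ is not normal at its other end. As oblique chords approach it, $|Z_1|\to\infty$ while $Z_2$ stays bounded. So the span contains $(1,0)$.

If the span is not $\mathbb R^2$, then $Z_2(x,y)\equiv0$. In that case the normal field $\mathbf n=\kappa^{-1/3}\nu$ satisfies

$$\langle \mathbf n(x),y-x\rangle=-\langle \mathbf n(y),y-x\rangle\qquad\text{for all }x,y\in\Gamma .$$

By [6, Theorem 1], a smooth convex curve with a nonvanishing normal field satisfying this identity is a conic. So $\Gamma$ is an ellipse.

*Case 2: the width is constant.* We show that $\mathcal K=\mathbb R^2$. By (14), $\mathcal K$ contains the closed convex cone generated by the chords of type $(+,+)$. If this cone is not the plane, there is $(\alpha_1,\alpha_2)\ne0$ such that $\alpha_1Z_1+\alpha_2Z_2\ge0$ for all these chords.

We have $\gamma(\varphi+\pi)=\gamma(\varphi)+L\nu(\varphi)$. Put $R_*(\varphi)=R(\varphi+\pi)=L-R(\varphi)$. For small $\delta>0$, take $x=\gamma(\varphi+\delta)$ and $y=\gamma(\varphi+\pi-\delta)$. The tangential components of $y-x$ at $x$ and at $y$ are, respectively,

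$$\int_{-\delta}^{\delta}R_*(\varphi+u)\cos(\delta-u)\,du,\qquad \int_{-\delta}^{\delta}R(\varphi+u)\cos(\delta+u)\,du .$$

So the chord has type $(+,+)$, and

$$Z_1=\log\frac R{R_*}+O(\delta^2),\qquad Z_2=\frac13\log\frac R{R_*}+\frac\delta3\,(\log RR_*)'+O(\delta^2).$$

Since $\Gamma$ is not a circle, $\log(R/R_*)$ takes both signs. Letting $\delta\to0$ gives $\alpha_1=-\alpha_2/3$, so $\alpha_2\ne0$. The next order gives $\alpha_2(\log RR_*)'\ge0$ for all $\varphi$. By periodicity $RR_*$ is constant. As $R+R_*=L$, the function $R$ is constant, a contradiction. ∎

## 6. Gibbs entropy for plane containers and bodies of revolution

**Theorem 6.1.** *Let $\Pi$ be a plane container, or a container in $\mathbb R^3$ that is a body of revolution. Suppose that $\Pi$ is not a ball, and let $I_0$ be any real number.*

*(a) If $\Pi$ is an ellipsoid, there is a pulsation with $I=I_0$ that has a beam, and $h=\beta>0$ for this beam.*

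*(b) If $\Pi$ is not an ellipsoid, then for every nonempty open interval $\Lambda\subset(-\infty,2)$ there is a pulsation with $I=I_0$ that has a beam with $h/\beta\in\Lambda$.*

*In both cases a beam with nearby rates persists under small changes of the period $T$ and $C^1$-small changes of the profile $s\mapsto V(Ts)$.*

**Remarks.** 1. Take $I_0>0$ and $\Lambda\subset(-\infty,0)$ in (b). The wall is hot in the sense of (1), and the energy of every particle of the beam grows exponentially. Yet $H(t)\to-\infty$ linearly for every density of finite entropy supported in the beam. By Proposition 2.2, no beam in an ellipsoid behaves in this way.

2. Taking $I_0\le0$ gives linear entropy growth without condition (1). By persistence, the period may be chosen incommensurable with any given length. Under this nonresonance condition on its diameter, a ball has no beams when $I\le 0$.

3. In the plane, the bound 2 is sharp by Proposition 2.2.

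4. The actions we construct need not be small, and their derivatives are large at the collision times. We do not prove the theorem for containers in $\mathbb R^3$ without rotational symmetry.

**Proof.** Let first $d=2$. In case (a) put $r=1$, and in case (b) take $r\in\Lambda$. By Lemma 5.2, there is an admissible polygon with two nonadjacent regular vertices for which the direction of $Z$ is as close to that of $(1,r-1)$ as we wish. Since $r<2$, we may assume that $Z_1>\max(0,Z_2)$, and in case (b) also that $1+Z_2/Z_1\in\Lambda$.

Relation (10) and Lemma 5.1 prescribe $V$ and $V'$ at finitely many distinct points of $\mathbb R/T\mathbb Z$. The pulsations with these data form a convex set $\mathcal V$, and $I$ is continuous along its segments. To obtain $I=I_0$, it is enough to show that $I$ is unbounded above and below on $\mathcal V$.

Consider the step function equal to $1-\delta$ on a third of the period and to $-(1-\delta)/2$ elsewhere. Its mean is zero, and its integral (1) tends to $+\infty$ as $\delta\to0$. For its negative, the integral tends to $-\infty$. Fix $\delta$. Smooth either function, insert the prescribed data on short intervals, and restore the zero mean by a small correction elsewhere. This approximates it in $L^1$ by elements of $\mathcal V$ whose values lie in a fixed compact subset of $(-1,1)$. The corresponding values of $I$ converge, which proves the unboundedness.

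For the resulting pulsation, the polygon is an attracting periodic orbit. Lemma 2.3 and (11) give a beam with $h/\beta=1+Z_2/Z_1$. In an ellipse this ratio equals 1 by Proposition 2.2.

Now let $\Pi\subset\mathbb R^3$ be a body of revolution. Its meridian section is a plane container, which is a disc only if $\Pi$ is a ball, and an ellipse only if $\Pi$ is an ellipsoid. Motion in a meridian plane stays in that plane. Construct the pulsation and the orbit for the section, and let $\mathcal C$ be the union of the rotated copies of the orbit. No side of the polygon lies on the axis, since the sides are oblique. So $\mathcal C$ is a finite union of circles.

The return map has six multipliers. Four belong to the plane problem and lie inside the unit circle. One equals 1 and corresponds to the direction of $\mathcal C$.

To find the last multiplier, consider the angular momentum about the axis divided by $E$. This function vanishes on the meridional states, and its differential on $\mathcal C$ is nonzero because no side lies on the axis. The law (2) conserves the angular momentum, so each collision divides the function by $E^+/E^-$. Hence the last multiplier is $e^{-Z_1}<1$. Thus $\mathcal C$ is normally attracting, and Lemma 2.3 gives a beam with the same rates (11).

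Finally, in terms of the phase $t/T$, the map $F$ depends continuously in the $C^1$ topology on the period and the profile. So the attracting orbit of the plane problem persists, and its rates vary continuously. The arguments above apply to the perturbed orbit. ∎
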